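\documentclass[aps,pre,onecolumn,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\sref}[1]{Sect.~\ref{#1}}
\newcommand{\eref}[1]{Eq.~\eqref{#1}}
\newcommand{\aref}[1]{Appendix~\ref{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\GS}{\mathcal{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\av}{\mathrm{av}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A worst-case logarithmic barrier for ground-state estimation of unknown Ising Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the cost function to be solved on an Ising machine is known only through its values, one may hope to find a low-energy state from far fewer values than are needed to estimate the coupling constants.
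In the present paper, we determine the order of the best worst-case guarantee of such methods for two-body Hamiltonians on $N$ spins with arbitrary real couplings.
For every fixed $\delta>0$ and large $N$, no algorithm that observes $N^{2-\delta}$ energies can approximate the ground state, or even its energy, within a factor $c\ln N$ on every instance, where $c>0$ is an absolute constant.
The bound is unconditional, and it allows adaptive queries, arbitrary linear measurements of the couplings, and unlimited computation.
Conversely, a polynomial-time algorithm attains a factor $O(\ln N)$ from $O(N^{3/2}\ln^6N)$ exact, adaptively chosen energies.
As a consequence, for Hamiltonians with $K$ nonzero couplings, any constant-factor approximation needs $K^{1-o(1)}$ energies in the worst case, whereas compressed sensing recovers the whole Hamiltonian from $O(K\ln N)$ of them.
\end{abstract}

\maketitle

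\section{Introduction}
\label{sec:intro}

Ising machines take a list of coupling constants as their input.
In many applications no such list is available, and each value of the cost function has to be obtained from an experiment.
Takahashi et al.~\cite{Takahashi} proposed to estimate sparse couplings from a few energies by $L_1$-norm minimization, and analyzed the typical performance by the replica method.
They closed with a further problem: the ground state is often all that is wanted, and one would like to optimize directly from a small number of observations.
This is the aim of the black-box methods now used with Ising machines~\cite{BOCS,FMQA,Koshikawa}.
It raises a basic question.
If we accept a rough approximation of the ground state, can we avoid paying for the whole Hamiltonian?

There is a good reason to hope so.
For graphs with nonnegative weights, Plevrakis, Ragavan, and Weinberg~\cite{PRW} find a cut within a factor $1-\varepsilon$ of the maximum from a nearly linear number of cut values, although this task is NP-hard.
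Computational hardness therefore does not settle the question.
Their method rests on sparsifiers for nonnegative weights, and their lower bound for randomized algorithms is nearly linear.
Lower bounds for related measurements of matrices are studied in Refs.~\cite{RWZ,KW,NSW}, for problems such as norm estimation, low-rank recovery, and testing positivity.
We are not aware of an earlier superlinear lower bound for approximating an Ising ground state within a large factor by fully adaptive queries.

When the couplings are given, semidefinite programming approximates the ground state within a factor $O(\ln N)$~\cite{NRT,CW}.
This is optimal for the relaxation~\cite{AMMN}, and computational hardness is known under complexity assumptions~\cite{ABHKS,KO}.

In the present study, we prove that the factor $\ln N$ is also a barrier of information.
In the worst case, improving it by a large enough absolute constant requires $N^{2-o(1)}$ observations, almost as many as there are couplings, even with a perfect Ising machine at hand.
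The factor $O(\ln N)$ itself is attainable from about $N^{3/2}$ energies.
The hard Hamiltonians contain almost $N$ candidate states.
Each candidate is guarded by a convex constraint, which we call a lock, and testing one lock takes almost $N$ queries.
The main new ingredients are the locks and the proof that adaptive linear queries cannot test many of them at once.

Several tools are borrowed.
Hiding a non-Gaussian direction by matching moments is due to Diakonikolas, Kane, and Stewart~\cite{DKS}, who treat statistical queries.
Large quadratic penalties and the duplication of spins appear in Refs.~\cite{AMMN,ABHKS}.
We also use ideas from Rosenthal's sparse random embedding~\cite{Rosenthal}, Montgomery-Smith's bound for sums of signs~\cite{MS}, and list decoding in low-degree tests~\cite{RS}.

The paper is organized as follows.
\sref{sec:formulation} formulates the problem and states the results.
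\sref{sec:construction} constructs the hard Hamiltonians and evaluates their ground-state energy.
\sref{sec:queries} analyzes adaptive observations.
\sref{sec:algorithm} presents the algorithm, and \sref{sec:conclusion} discusses what remains open.
Two detailed derivations are given in the appendices.

\section{Ground-state estimation}
\label{sec:formulation}

Let $J$ be an unknown real symmetric $N\times N$ matrix with vanishing diagonal.
For $\bm{\sigma}\in\{-1,+1\}^N$, we write
\begin{align}
 H(\bm{\sigma}):=-\frac1N\sum_{i<j}J_{ij}\sigma_i\sigma_j,
 \qquad
 \GS(J):=\max_{\bm{\sigma}}\bm{\sigma}^{\T}J\bm{\sigma}=-2N\min_{\bm{\sigma}}H(\bm{\sigma}).
\end{align}
The mean energy of a random configuration is zero, so that $\GS(J)\ge0$.
A configuration is a \emph{$\Gamma$-approximate ground state} if $\bm{\sigma}^{\T}J\bm{\sigma}\ge\GS(J)/\Gamma$.

An \emph{energy query} returns $H(\bm{\sigma})$ exactly for a chosen $\bm{\sigma}$.
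More generally, a \emph{linear query} returns $\sum_{i,j}A_{ij}J_{ij}$ for a chosen real matrix $A$.
Queries may depend on earlier answers and on a random seed.
The \emph{transcript} consists of the seed and the answers.

\begin{theorem}
\label{thm:lower}
Fix $\delta>0$.
For all large $N$, there are two distributions $\mathcal{D}_0$ and $\mathcal{D}_1$ of $J$ with the following properties as $N\to\infty$.
\begin{enumerate}
\item[(i)] With probability $1-o(1)$, we have $\GS(J)<10^4/\ln N$ under $\mathcal{D}_0$ and $\GS(J)\ge1$ under $\mathcal{D}_1$.
\item[(ii)] Uniformly over algorithms that make at most $N^{2-\delta}$ linear queries, the laws of the transcript under $\mathcal{D}_0$ and $\mathcal{D}_1$ have total variation distance $o(1)$.
\end{enumerate}
Consequently, for $\Gamma=10^{-4}\ln N$ and large $N$, no such algorithm outputs a $\Gamma$-approximate ground state, or a number in $[\GS(J)/\Gamma,\GS(J)]$, with probability at least $2/3$ for every $J$.
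\end{theorem}

The last sentence follows from (i) and (ii) with $\delta/2$ in place of $\delta$.
Indeed, one more query evaluates the output configuration, and comparison with $10^4/\ln N$ then distinguishes the two distributions.
Note that $\Gamma$ does not depend on $\delta$.

\begin{theorem}
\label{thm:upper}
There is a randomized algorithm that uses $O(N^{3/2}\ln^6N)$ energy queries and polynomially many operations on real numbers, and that for large $N$ and every $J$ outputs a $(400\ln N)$-approximate ground state with probability at least $1-1/N$.
\end{theorem}

Thus the best guarantee is $\Theta(\ln N)$, with absolute constants, for every budget $N^{\beta}$ with fixed $3/2<\beta<2$.
Applying Theorem~\ref{thm:lower} to $\lfloor\sqrt K\rfloor$ of the spins gives the following statement in the sparse setting of Ref.~\cite{Takahashi}.

\begin{corollary}
Fix $\delta>0$, let $K$ be large, and let $N\ge\sqrt K$.
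No algorithm with at most $K^{1-\delta}$ linear queries finds a $(10^{-5}\ln K)$-approximate ground state with probability at least $2/3$ for every $J$ with at most $K$ nonzero couplings.
\end{corollary}

For comparison, the vector $(\sigma_i\sigma_j)_{i<j}$ of a uniformly random configuration is isotropic and has entries $\pm1$.
By the theorem of Cand\`es and Plan~\cite{CP}, $L_1$-norm minimization therefore recovers any fixed $K$-sparse $J$ with high probability from $O(K\ln N)$ random energies.
When $K$ is at least a fixed power of $N$, estimating first and optimizing afterwards thus has the optimal exponent among all methods with a constant-factor guarantee.

\section{Construction of hard Hamiltonians}
\label{sec:construction}

The Hamiltonian has a known part and an unknown part.
The known part gives a value of order one to each of $m$ states, indexed by \emph{keys}, and a value $O(1/\ln N)$ to states that have little weight on every key.
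The unknown part holds one lock for each key.
Using a key creates a sparse pattern of large fields, which bounded spins cannot balance.
The pattern can be cancelled by moving a vector $\lambda$ in a hidden direction.
If the lock is open, nothing else happens.
If it is closed, this move creates new large fields elsewhere.

We fix an integer $v\ge24$ with $(2v^2-3)/(v^2+12v)>2-\delta$ and a prime $q$ with $N^{1/(v^2+12v)}/2\le q\le N^{1/(v^2+12v)}$.
We set
\begin{align}
 m:=q^{v^2},\quad n:=mq,\quad M:=m^2/q^3,\quad
 a:=(\ln m)^{3v+5},\quad k:=40v^2,\quad \theta:=a^{-2k-3},\quad
 \ell:=\left\lfloor\frac{\ln m}{20}\right\rfloor .
\end{align}
Throughout, $N$ is large in terms of $v$.
In particular, $M\ge N^{2-\delta}$ and $\ell\ge(\ln N)/41$.
In the proof of Theorem~\ref{thm:lower}, the constants in $O(\cdot)$ may depend on $v$, and $\tO(\cdot)$ also hides a power of $\ln m$ depending on $v$.
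Hence $a$ and $1/\theta$ are $\tO(1)$.
An event holds with overwhelming probability (w.o.p.) if it fails with probability $m^{-\omega(1)}$.
The keys are the $m$ matrices $\kappa\in\F_q^{v\times v}$.

\subsection{Random locks}

A Gaussian law $\mathcal{N}(\mu,\Sigma)$ on $\R^2$ is called \emph{regular} if $\|\mu\|\le q^{-1/4}$ and $\|\Sigma-I\|\le q^{-1/4}$.

\begin{lemma}
\label{lem:tilt}
For $e\in\{(1,-1),(0,1)\}$, there is a function $f_e:\R^2\to[1/2,\infty)$ of at most exponential growth such that the following hold for every regular law $\gamma'$.
\begin{enumerate}
\item[(i)] $\int\phi f_e\,d\gamma'=\int\phi\,d\gamma'+O(m^{-10})$ for every monomial $\phi$ of degree at most two.
\item[(ii)] The probability law proportional to $f_e\gamma'$ has sub-Gaussian norm $O(a)$. A sample lies w.o.p.\ within distance $(\ln m)/10$ of $\{0,ae\}$, and it lies within distance $3$ of $ae$ with probability at least $0.9\theta$.
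\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma=\mathcal{N}(0,I)$.
There is a function $c$, equal to a polynomial of degree at most $2k+2$ on $[-1,1]^2$ and to zero elsewhere, whose moments up to that degree are those of $\mathcal{N}(ae,I)-\gamma$.
Its coefficients solve a fixed nonsingular linear system, so $\sup|c|=O(a^{2k+2})$.
Define
\begin{align*}
 \nu:=(1-\theta)\gamma+\theta\,\mathcal{N}(ae,I)-\theta c(z)\,dz,\qquad f_e:=d\nu/d\gamma .
\end{align*}
As $\theta\sup|c|\to0$, we have $f_e\ge1/2$.
The moments of $\nu$ and $\gamma$ agree up to degree $2k+2$.

We have $d\gamma'/d\gamma=\exp\pi$, where $\pi$ is a quadratic polynomial with coefficients $O(q^{-1/4})$.
Expand $\exp\pi$ to order $k$.
The polynomial part, multiplied by $\phi$, has the same integral under $\nu$ and $\gamma$.
The remainder is at most $|\pi|^{k+1}\exp|\pi|$ and contributes $\tO(q^{-(k+1)/4})=O(m^{-10})$.
This proves (i).
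Part (ii) follows from $f_e\gamma'=(\exp\pi)\nu$, the formula for $\nu$, and $a^2q^{-1/4}\to0$.
\end{proof}

Take a uniformly random orthonormal family of $m$ vectors in $\R^{2m}$, indexed by the keys.
Multiply them by independent lengths, each distributed as the norm of $\mathcal{N}(0,I_{m+1}/(m+1))$, and call the results $o_\kappa$.
Given these vectors, draw independent pairs $(P_i,X_i)\in\R^m\times\R^{2m}$, $1\le i\le2n$.
Their density with respect to the standard Gaussian law is proportional to
\begin{align}
 \prod_\kappa f_{i\kappa}(z_{i\kappa}),\qquad
 z_{i\kappa}:=(P_{i\kappa},X_i\cdot o_\kappa),\qquad
 f_{i\kappa}:=\begin{cases}
 f_{(1,-1)}&(i\le n),\\
 f_{(0,1)}&(i>n,\ \kappa\text{ closed}),\\
 1&(i>n,\ \kappa\text{ open}).
 \end{cases}
 \label{eq:locks}
\end{align}
Under $\mathcal{D}_0$, every key is closed.
Under $\mathcal{D}_1$, one uniformly random key is open and the others are closed.
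Add independent standard Gaussian noise to every entry to obtain $\tilde P$ and $\tilde X$.
The unknown part of the Hamiltonian is the linear map $W:\R^m\times\R^{2m}\to\R^{2n}$ given by
\begin{align}
 W(u,\lambda)_i:=\begin{cases}\tilde P_i\cdot u+\tilde X_i\cdot\lambda&(i\le n),\\ \tilde X_i\cdot\lambda&(i>n).\end{cases}
\end{align}
The rows $P_i$ with $i>n$ are never used.

\begin{lemma}
\label{lem:locks}
The following hold w.o.p.
\begin{enumerate}
\item[(i)] $\|W(u,\lambda)\|^2/n=2\|u\|^2+4\|\lambda\|^2+\tO(q^{-1/2})(\|u\|^2+\|\lambda\|^2)$ for all $u$ and $\lambda$.
\item[(ii)] If $\kappa$ is open, then $\|o_\kappa\|_\infty\le(\ln m)/\sqrt m$ and $\|W(\bm{1}_\kappa,o_\kappa)\|_\infty\le\ln m$, where $\bm{1}_\kappa$ is the basis vector of $\kappa$.
\item[(iii)] Let $\|u\|\le1$ and $\|\lambda\|\le2\ln m$. If $\|W(u,\lambda)-(\ln m)x\|^2\le3\theta n$ for some $x\in[-1,1]^{2n}$, then $|u(\kappa)|=O(a^{-1}\ln m)$ for every closed $\kappa$.
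\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the $o_\kappa$, whose squared lengths are w.o.p.\ within $1/q$ of one.
Use an orthonormal basis of $\R^{2m}$ that contains their directions.
Each pair $(P_i,X_i)$ then splits into independent blocks of size at most two, and each tilted block is covered by Lemma~\ref{lem:tilt}.
The rows $(\tilde P_i,\tilde X_i)$ thus have sub-Gaussian norm $O(a)$, and their second-moment matrix is $2I$ up to entries $O(m^{-10})$.
The covariance estimate for independent sub-Gaussian rows~\cite{Vershynin} gives an error $O(a^2\sqrt{m/n})$ on each half of the rows, which is (i).
Part (ii) follows from Gaussian tails and Lemma~\ref{lem:tilt}(ii), because the two coordinates of $a(1,-1)$ sum to zero.

For (iii), let $S$ be the set of $i\le n$ with $\|z_{i\kappa}-a(1,-1)\|\le3$, and let $S'$ be the set of $i>n$ with $\|z_{i\kappa}-a(0,1)\|\le3$.
Both have at least $\theta n/2$ elements w.o.p.
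The other blocks and the noise are independent of these sets.
Their average over either set therefore has Euclidean norm $\tO(\sqrt{m/n})=o(1/\ln m)$ w.o.p.
Put $\lambda_\kappa:=\lambda\cdot o_\kappa/\|o_\kappa\|^2$.
The averages of $W(u,\lambda)$ over $S$ and $S'$ are then
\begin{align*}
 a\,(u(\kappa)-\lambda_\kappa)+O(\ln m)\qquad\text{and}\qquad a\lambda_\kappa+O(\ln m),
\end{align*}
respectively.
By the hypothesis and the Cauchy--Schwarz inequality, both are at most $\ln m+\sqrt6$ in absolute value.
Adding them proves (iii).
\end{proof}

\subsection{Definition of the Hamiltonian}

We first define a homogeneous quadratic form $\Phi$ in \emph{soft spins}, which take values in $[-1,1]$.

A \emph{register} with $R$ labels is the vector of the first $R$ coordinates of $\mathsf{H}x/R'$.
Here, $R'\in[R,2R)$ is a power of two, $\mathsf{H}$ is the Hadamard matrix of order $R'$, and $x$ is a block of soft spins used only for this register.
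A register has norm at most one and can equal any basis vector.
For uniformly random signs $x$, its covariance is at most $I/R$.

For each subspace $U\subseteq\F_q^v$ of dimension $t\ge1$, we introduce a register $u_U$.
Its labels are the $R_t:=q^{tv}$ linear maps $A:U\to\F_q^v$.
The register of the whole space is indexed by the keys and is denoted by $u_*$.
For each line (one-dimensional subspace) $Z$, we introduce a second register $u'_Z$ of the same type.
The key $\kappa$ is \emph{encoded} by taking $u_U$ and $u'_Z$ to be the basis vectors of $\kappa|_U$ and $\kappa^{\T}|_Z$.

Let the lines $U$ and $Z$ be spanned by $h$ and $z$.
Their labels $A$ and $B$ are \emph{compatible}, written $A\sim B$, if $z\cdot Ah=h\cdot Bz$.
With averages over independent uniform lines, we define
\begin{align}
 \langle u,u'\rangle:=\E_{U,Z}\sum_{A,B}u_U(A)u'_Z(B)\left(\bm{1}[A\sim B]-\frac1q\right),\qquad
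 \Psi:=4\langle u,u'\rangle-\E_U\|u_U\|^2-\E_Z\|u'_Z\|^2 .
\end{align}
An encoded key has $\Psi=2-4/q$.

For $\dim U\ge2$, we compare $u_U$ with the registers of the hyperplanes $U^-\subset U$ through
\begin{align}
 y_U(A):=u_U(A)-\E_{U^-}u_{U^-}(A|_{U^-}).
 \label{eq:y}
\end{align}
A label of $U^-$ has $q^v$ extensions to $U$, so that $\|y_U\|\le1+q^{v/2}\le q^v$.
There are between $q$ and $q^v$ hyperplanes, and two distinct labels agree on at most one of them.
For an encoded key, $y_U$ therefore has at most $q^{2v}$ nonzero entries, each of size at most $1/q$.

We need two kinds of fixed matrices.
Let $\|\cdot\|_{\av}$ be the root mean square of the entries, and let $r(y)$ be the norm of $y$ after its $\ell$ entries of largest modulus are deleted.

\begin{lemma}
\label{lem:fixed}
(i) There is a $\lceil\sqrt m\rceil\times R_1$ sign matrix $\chi$ such that, for all $y$ and all $x$ with $\|x\|_\infty\le1$,
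\begin{align}
 4r(y)^2\le64/\ell+m^{1/8}\|\chi y-x\|_{\av}^2 .
 \label{eq:chi}
\end{align}
(ii) For $2\le t\le v$, there is a $q^{7v}R_t\times R_t$ matrix $\xi_t$ whose columns have mean square at most $2q^{1-2v}$, and such that $\|\xi_ty_U\|_\infty\le1$ for every encoded key and every $U$ of dimension $t$.
Moreover, whenever $\|y\|\le q^v$ and $\|x\|_\infty\le1$,
\begin{align}
 \|y\|_\infty\le q^{-1/2}\left(3+2q^v\|\xi_ty-x\|_{\av}\right).
 \label{eq:xi}
\end{align}
\end{lemma}

\begin{proof}
(i) Sort the entries of $y$ by decreasing modulus and deal them cyclically into $\ell$ groups.
Each group has squared norm at least $r(y)^2/\ell$.
By the Paley--Zygmund inequality, a randomly signed sum over a group is at least half its norm with probability at least $3/32$.
The whole sum is thus at least $\sqrt\ell\,r(y)/2$ with probability at least $11^{-\ell}\ge m^{-1/8}$.

Half-spaces have Vapnik--Chervonenkis dimension $R_1+1$, and $R_1=m^{1/v}$.
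Hence there is a choice of rows whose frequencies match the probabilities of all half-spaces within $O(R_1^{1/2}m^{-1/4})\le m^{-1/8}/2$~\cite{Vershynin}.
If $r(y)^2>16/\ell$, then at least a fraction $m^{-1/8}/2$ of the entries of $\chi y-x$ exceed $\sqrt\ell\,r(y)/4$.
This gives $m^{1/8}\|\chi y-x\|_{\av}^2\ge\ell r(y)^2/32\ge4r(y)^2$.

(ii) Let $\xi_t=\sqrt q\,\zeta$, where $\zeta$ has independent symmetric entries in $\{0,\pm1\}$ that are nonzero with probability $q^{-2v}$.
W.o.p., each row of $\zeta$ meets the support of each encoded $y_U$ in at most $\ln^2m$ places, so that $\|\xi_ty_U\|_\infty\le1$.
By Hoeffding's inequality, w.o.p.\ every entry of $\zeta^{\T}\zeta/(q^{7v}R_t)-q^{-2v}I$ is at most $(q^{7v}R_t)^{-1/2}\ln m$ in modulus.
Fix such a $\zeta$.
Its column $\zeta_A$ has mean square and mean modulus at most $2q^{-2v}$.
The mean of the entrywise product of $\zeta_A$ and $\zeta y$ differs from $q^{-2v}y(A)$ by at most $q^{v-7v/2}\ln m\le q^{-2v-1/2}$.
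Writing $\sqrt q\,\zeta y=x+(\xi_ty-x)$ bounds the modulus of the same mean by $q^{-1/2}(2q^{-2v}+2q^{-v}\|\xi_ty-x\|_{\av})$.
This proves \eref{eq:xi}.
\end{proof}

Let $x_U$, $x'_Z$, and $x_W$ be new blocks of soft spins, and let $\lambda$ be $(\ln m)/\sqrt m$ times another block of length $2m$.
We define
\begin{align}
 \Phi&:=\Psi-\sum_{t=1}^v\Pi_t-\Pi_W,\label{eq:Phi}\\
 \Pi_1&:=m^{1/8}\left(\E_{\dim U=1}\|\chi u_U-x_U\|_{\av}^2+\E_Z\|\chi u'_Z-x'_Z\|_{\av}^2\right),\nonumber\\
 \Pi_t&:=q^{2v}\,\E_{\dim U=t}\|\xi_ty_U-x_U\|_{\av}^2\qquad(2\le t\le v),\nonumber\\
 \Pi_W&:=\frac1\theta\left(2\|u_*\|^2+4\|\lambda\|^2-\frac{2\ln m}{n}\,x_W\cdot W(u_*,\lambda)+\frac{\ln^2m}{n}\|x_W\|^2\right).\nonumber
\end{align}
The last term is affine in the unknown $W$.
Nevertheless, Lemma~\ref{lem:locks}(i) shows that it acts as a squared penalty:
\begin{align}
 \Pi_W=\frac{1}{\theta n}\|W(u_*,\lambda)-(\ln m)x_W\|^2+\tO(q^{-1/2}).
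 \label{eq:surrogate}
\end{align}

Finally, we replace the $l$-th soft spin by the average of $b_l$ Ising spins.
We take $b_l=q^{4v}\lceil m^{1/8}\rceil$ for the soft spins that occur in $\Pi_1$, and $b_l=q^{4v}$ for the others.
The matrix $J$ is the off-diagonal part of the resulting quadratic form.
There are at most $4q^{t(v-t)}$ subspaces of dimension $t$, and $q^{t(v-t)}R_t\le m$.
The number of Ising spins is therefore $O(mq^{11v})\le N$.
The remaining spins are left uncoupled.

\subsection{Ground-state energy}

We first compare $\GS(J)$ with $\max\Phi$.
Let $\Phi_{ll}\le0$ be the diagonal coefficients of $\Phi$.
For any configuration, $\bm{\sigma}^{\T}J\bm{\sigma}$ equals $\Phi$ at the block averages minus $\sum_l\Phi_{ll}/b_l$.
Conversely, independent Ising spins with means $x_l$ give the expected value $\Phi(x)-\sum_l\Phi_{ll}x_l^2/b_l$.
Hence
\begin{align}
 \max\Phi\le\GS(J)\le\max\Phi+\sum_l|\Phi_{ll}|/b_l\le\max\Phi+q^{-v}.
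 \label{eq:soft}
\end{align}
To check the last step, note that the trace of a quadratic form is its mean over random signs.
This mean is $O(m^{1/8})$ for $\Pi_1$ and $\tO(1)$ for $\Psi$ and $\Pi_W$.
For $\Pi_t$ with $t\ge2$, it is $O(q^{2v+1})$, because $y_U$ has covariance at most $(1+q^{2v})I/R_t$.

We can now prove Theorem~\ref{thm:lower}(i) on the event of Lemma~\ref{lem:locks}.
Under $\mathcal{D}_1$, encode the open key $\kappa$ and take $\lambda=o_\kappa$.
By Lemmas~\ref{lem:locks}(ii) and \ref{lem:fixed}, the auxiliary blocks can be chosen so that all $\Pi_t$ and the square in \eref{eq:surrogate} vanish.
Thus $\GS(J)\ge2-o(1)$.

Under $\mathcal{D}_0$, we use the following property of $\Psi$, which is proved in \aref{sec:appendixA}.
Let $c_\kappa:=\E_Uu_U(\kappa|_U)$, where the average is over lines.
Then $\Psi\le2$ always, and
\begin{align}
 \max_\kappa|c_\kappa|\le\ell^{-3v-3}
 \quad\Longrightarrow\quad
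 \Psi\le4\E_Ur(u_U)^2+4\E_Zr(u'_Z)^2+5/\ell .
 \label{eq:decode}
\end{align}
Consider a point with $\Phi\ge0$.
Each $\Pi_t$ and the squared term in \eref{eq:surrogate} are then at most $3$.
Since all keys are closed, Lemma~\ref{lem:locks}(iii) gives $|u_*(\kappa)|=O(a^{-1}\ln m)$ for every $\kappa$.
A uniform hyperplane of a uniform subspace is uniform, so \eref{eq:y} telescopes to
\begin{align*}
 c_\kappa=u_*(\kappa)-\sum_{t=2}^v\E_{\dim U=t}\,y_U(\kappa|_U).
\end{align*}
By \eref{eq:xi} and $\Pi_t\le3$, each term of the sum is $O(q^{-1/2})$.
Hence $|c_\kappa|=O((\ln m)^{-3v-4})\le\ell^{-3v-3}$.
Equations~\eqref{eq:decode} and \eqref{eq:chi} now give $\Psi-\Pi_1\le133/\ell$.
Together with Eqs.~\eqref{eq:surrogate} and \eqref{eq:soft}, this yields
\begin{align*}
 \GS(J)\le134/\ell<10^4/\ln N .
\end{align*}

\section{Analysis of adaptive observations}
\label{sec:queries}

In this section, we prove Theorem~\ref{thm:lower}(ii).
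The non-Gaussian factors in \eref{eq:locks} are invisible for two different reasons.
Most rows are measured too weakly to reveal their high moments.
The other rows may be known completely, but they are too few to reveal the hidden direction.
A single lemma covers both cases.

\subsection{Postponing a non-Gaussian factor}

Let $g$ be a centered Gaussian vector with law $Q$.
Let $z_1,\dots,z_{2n}$ be $\R^2$-valued linear functions of $g$, called \emph{sites}, with factors $f_i\in\{1,f_{(1,-1)},f_{(0,1)}\}$.
Let $Y_1,\dots,Y_T$ be \emph{observations}, that is, linear functions of $g$ whose coefficients are determined by the earlier observations.

A \emph{schedule} $\tau$ assigns to each site a stopping time $\tau_i\in\{0,\dots,T,\infty\}$ of the observations.
The site $z_i$ is \emph{disclosed} just after $Y_{\tau_i}$, with ties broken by the index.
The observations and disclosures form the \emph{history}.
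Under $Q$, the conditional law of $g$ given the history is Gaussian, and it is computed as though the realized coefficients had been fixed in advance.
Conditional means and covariances below always refer to $Q$.

Let $Z_i$ be the conditional mean of $f_i(z_i)$ just before $z_i$ is disclosed.
We define a probability measure by
\begin{align}
 \frac{dQ^\tau}{dQ}:=\prod_{i:\tau_i<\infty}\frac{f_i(z_i)}{Z_i}.
 \label{eq:tilted}
\end{align}
Under $Q^\tau$, each observation is drawn from its conditional Gaussian law, and each disclosed site is drawn from that law tilted by $f_i$.
Given the complete history, $g$ has its conditional Gaussian law.

\begin{lemma}
\label{lem:postpone}
Let $\tau'\le\tau$ be schedules.
Suppose that for all values of the observations, all $i$, and all $t\le\min(\tau_i,T)$,
\begin{align}
 (1-q^{-2/3})I\preceq\Cov\left(z_i\mid Y_1,\dots,Y_t,\ \{z_l:l\ne i,\ \tau'_l\le t\}\right)\preceq\Cov(z_i)\preceq(1+q^{-2/3})I.
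 \label{eq:safe}
\end{align}
\begin{enumerate}
\item[(a)] Under $Q^\tau$, w.o.p.\ the conditional mean of each site has norm at most $q^{-0.3}$ as long as the site is undisclosed, and $\|z_i\|\le2a$ for all $i$.
\item[(b)] Let a scalar linear function of $g$ be selected from the history at a stopping step, with conditional variance $V$. Under $Q^\tau$, w.o.p.\ it differs by $\tO(\sqrt V)$ from its conditional mean at that step.
\item[(c)] The laws of the observations under $Q^\tau$ and $Q^{\tau'}$ have total variation distance $O(m^{-6})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each step changes a conditional mean by $\Lambda\eta$, where $\eta$ is the standardized new variable and $\Lambda\Lambda^{\T}$ is the decrease of the conditional covariance.
Stop when the mean of an undisclosed site first exceeds $q^{-0.3}$.
Until then, each site has a regular law when it is disclosed.
By Lemma~\ref{lem:tilt}, $\eta$ then has mean $O(m^{-10})$ and sub-Gaussian norm $O(a)$ under $Q^\tau$.
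There are at most $2n\le m^2$ disclosures, and at all other steps $\eta$ is standard Gaussian.

For an undisclosed site, \eref{eq:safe} gives $\sum\|\Lambda\|_{\mathrm F}^2\le4q^{-2/3}$.
The maximal Azuma inequality bounds its mean by $\tO(q^{-1/3})<q^{-0.3}$ w.o.p., so that the stop does not occur.
The bound on $\|z_i\|$ follows from Lemma~\ref{lem:tilt}(ii), or from Gaussian tails if no tilt is applied.
This proves (a).
The same argument with $\sum\|\Lambda\|_{\mathrm F}^2\le V$, followed by the Gaussian fluctuation left after the complete history, proves (b).

For (c), we change the schedule one site at a time, which preserves \eref{eq:safe}.
Suppose that $\tau$ and $\tau'$ differ only at $i$.
The normalizer of another site $l$ changes only if $z_i$ precedes it under $\tau'$ but not under $\tau$.
The additional conditioning on $z_i$ shifts the mean of $z_l$ by $\Lambda\eta$, with $\Lambda\Lambda^{\T}\preceq2q^{-2/3}I$.
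On the event in (a), we have $\|\eta\|\le3a$, so the shift is below $q^{-0.3}$.
On this event, all the normalizers of both schedules come from regular laws and equal $1+O(m^{-10})$.
Hence
\begin{align*}
 \frac{dQ^{\tau'}}{dQ^\tau}=\left(1+O(m^{-8})\right)\times
 \begin{cases}f_i(z_i)&(\tau'_i<\infty=\tau_i),\\1&(\text{otherwise}).\end{cases}
\end{align*}
In the first case, condition on a complete $\tau$-history along which the means obey (a).
Then $z_i$ has a regular Gaussian law, and $f_i(z_i)\bm{1}[\|z_i\|\le2a]$ has mean $1+O(m^{-10})$ by Lemma~\ref{lem:tilt}.
The density estimate used only these bounds on the means and $\|z_i\|\le2a$.
It follows that $Q^{\tau'}(\mathcal{A})\ge Q^\tau(\mathcal{A})-O(m^{-8})$ for every event $\mathcal{A}$ of the observations.
Applying this to complements and summing over the sites proves (c).
\end{proof}

\subsection{A single lock}

We now consider the following model of one key.
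Under $Q$, let $o\sim\mathcal{N}(0,I_{m+1}/(m+1))$, and let $p\in\R^{2n}$ and $X\in\R^{2n\times(m+1)}$ be independent of it and of each other, with independent standard Gaussian entries.
The sites are $z_i=(p_i,X_i\cdot o)$.
In the true model, $o$ has the same law.
Given $o$, the density of $(p,X)$ with respect to $Q$ is proportional to $\prod_if_i(z_i)$, with the factors in \eref{eq:locks} for a closed or an open key.

A \emph{matrix query} returns $\sum_iA_{t,i}\cdot X_i$, and a \emph{vector query} returns $\sum_{i\le n}b_{t,i}p_i$.
Independent standard Gaussian noise is added to each answer.

\begin{proposition}
\label{prop:one}
Suppose that a deterministic algorithm always makes at most $M$ queries of each type, and that they satisfy
\begin{align}
 \sum_t\Big(\sum_iA_{t,i}\cdot G_i\Big)^2\le\|G\|_{\mathrm F}^2\quad\text{for all matrices }G,\qquad
 \sum_t\|b_t\|^2\le m/q^2 .
 \label{eq:budget}
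\end{align}
Then the laws of its transcript for a closed and an open key have total variation distance $O(m^{-6})$.
\end{proposition}

\begin{proof}
We call row $i$ \emph{exposed} just before the first query that would make
\begin{align*}
 \sum_t\|A_{t,i}\|^2>m/q\qquad\text{or}\qquad\sum_tb_{t,i}^2>1/q .
\end{align*}
Simultaneous exposures are ordered by the index.
Exposure is a device of the analysis, and the algorithm learns nothing from it.
By \eref{eq:budget}, at most $2m/q$ rows are exposed.
Let $K_i:=\sum_tA_{t,i}A_{t,i}^{\T}$, summed over the queries answered while $i$ is unexposed.
Then $K_i\preceq I$ and $\tr K_i\le m/q$.

The sites are linear in $(p,X)$ when $o$ is fixed, and linear in $(p,o)$ when $X$ is fixed.
We apply Lemma~\ref{lem:postpone} in both ways and then compare the results.

\emph{Step 1: fixing $o$.}
We halt the experiment at the start if $|\|o\|^2-1|>q^{-3/4}$.
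We also halt before any query that would make $s_i:=\sum_t(A_{t,i}\cdot o)^2$ exceed $q^{-3/4}$ for a row that remains unexposed.
Take $g$ to consist of $p$, $X$, and the noise.
The observations are the answers and the exposed rows $X_i$.
The schedule $\tau$ discloses $z_i$ just before $X_i$ is observed, and $\tau'$ discloses every site at time zero.
Then $Q^{\tau'}$ is the true model given $o$.

For an unexposed row $i$, condition in addition on all other pairs $(p_l,X_l)$ and on the component of $X_i$ orthogonal to $o$.
The covariance of $z_i$ is then diagonal, with entries
\begin{align*}
 \Big(1+\sum_tb_{t,i}^2\Big)^{-1}\qquad\text{and}\qquad\|o\|^2\left(1+s_i/\|o\|^2\right)^{-1}.
\end{align*}
Thus \eref{eq:safe} holds unless we halt at the start.
Let $Q^{\mathrm a}$ be $Q^\tau$ averaged over $o$.
For every event $\mathcal{A}$ of the transcript, Lemma~\ref{lem:postpone}(c) gives
\begin{align}
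 \Pr{}_{\mathrm{true}}(\mathcal{A})\ge Q^{\mathrm a}(\mathcal{A},\ \text{no halt})-O(m^{-6}).
 \label{eq:step1}
\end{align}

\emph{Step 2: fixing $X$.}
Now we do not halt, and we condition on $X$ and on the noise of the matrix queries.
Take $g$ to consist of $p$, $o$, and the remaining noise.
The observations are the answers to the vector queries.
Let $\tau'$ disclose each site when its row is exposed.
Let $\tau$ do the same for $i\le n$, and put $\tau_i=\infty$ for $i>n$.

By the singular-value bounds for Gaussian matrices~\cite{Vershynin} and a union bound, the following holds w.o.p.
For every set $S$ of at most $3m/q$ rows, the matrix $X_SX_S^{\T}/(m+1)$ is within $\tO(q^{-1/2})$ of $I$ in operator norm, and its diagonal entries are within $1/q$ of one.
By the Schur complement formula, the variance of $X_i\cdot o$ given any $2m/q$ other sites is then $1+\tO(1/q)$.
The conditional variance of $p_i$ is at least $1-1/q$ until $\tau_i$, and $p$ and $o$ remain independent.
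Thus \eref{eq:safe} holds.

Let $Q^{\mathrm b}$ be $Q^{\tau'}$ averaged over the conditioned variables.
The measure $Q^\tau$ does not involve the factors with $i>n$, so it is the same for a closed and an open key.
By Lemma~\ref{lem:postpone}(c), the two versions of $Q^{\mathrm b}$ give transcript laws at distance $O(m^{-6})$.

\emph{Step 3: comparison of $Q^{\mathrm a}$ and $Q^{\mathrm b}$.}
When there is no halt, both measures have the form of \eref{eq:tilted}, with a product over the same exposed rows.
Only their normalizers $Z_i^{\mathrm a}$ and $Z_i^{\mathrm b}$ differ.
We claim that w.o.p.\ under $Q^{\mathrm b}$, no halt would occur and all these normalizers are $1+O(m^{-10})$.
For $Z_i^{\mathrm b}$, this follows from Lemma~\ref{lem:postpone}(a), applied with both schedules equal to the $\tau'$ of Step 2.

Given $X$ and the complete history, $o=\hat o+o_\perp$.
Here, $\hat o$ is the shortest vector with the disclosed values of $X_i\cdot o$, and $o_\perp$ is Gaussian with variance $1/(m+1)$ in each direction orthogonal to the exposed rows.
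The disclosed values are at most $2a$ in modulus, so that $\|\hat o\|^2=\tO(1/q)$ w.o.p.
The bounds on $K_i$ then give $o^{\T}K_io=\tO(1/q)$ for all $i$, and we also have $\|o\|^2=1+\tO(1/q)$.
Thus no halt occurs.

It remains to bound the conditional mean that enters $Z_i^{\mathrm a}$.
Let $\mathcal{F}$ be the record, up to a given step, of the answers, the exposed rows, and their sites.
Under $Q$, the likelihood of this record is a function of $X$ times a function of $(p,o)$.
Hence $X$ and $(p,o)$ are conditionally independent Gaussians given $\mathcal{F}$.
Each $Z_l^{\mathrm b}$ depends on $X$ only through the record up to and including the exposure of $l$, and later factors in \eref{eq:tilted} have conditional mean one.
Therefore the conditional law of $X$ and the matrix noise given $\mathcal{F}$ is the same under $Q^{\mathrm b}$ as under $Q$.

Let $\bar X_i$, $\bar p_i$, and $\bar o$ be the conditional means given $\mathcal{F}$ just before row $i$ is exposed.
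By conditional independence, the mean of $z_i$ in Step 1 is $(\bar p_i,\bar X_i\cdot o)$, and its mean in Step 2 is $(\bar p_i,X_i\cdot\bar o)$.
The latter has norm at most $q^{-0.3}$ w.o.p.
We write
\begin{align*}
 \bar X_i\cdot o=\bar X_i\cdot\bar o+\bar X_i\cdot(o-\bar o).
\end{align*}
Given $\mathcal{F}$, the variable $X_i\cdot\bar o$ is Gaussian with mean $\bar X_i\cdot\bar o$.
If this mean exceeds $q^{-0.3}$ in modulus, then so does the variable, with probability at least $1/2$.
Hence $|\bar X_i\cdot\bar o|\le q^{-0.3}$ w.o.p.

The conditional mean of $X_i$ changes only at matrix queries and at exposures of other rows.
Under $Q^{\mathrm b}$, it is a martingale with conditionally Gaussian increments.
Even given all other rows, the covariance of $X_i$ before its exposure is at least $(I+K_i)^{-1}$.
The total variance of the increments is thus at most $\tr K_i\le m/q$.
The Burkholder--Davis--Gundy inequality with exponent $\ln^2m$ gives $\|\bar X_i\|^2=\tO(m/q)$ w.o.p.
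By Lemma~\ref{lem:postpone}(b), it follows that $|\bar X_i\cdot(o-\bar o)|=\tO(q^{-1/2})$ w.o.p.

The law defining $Z_i^{\mathrm a}$ is therefore regular, and the claim follows.
Consequently, $Q^{\mathrm a}(\mathcal{A},\ \text{no halt})\ge Q^{\mathrm b}(\mathcal{A})-O(m^{-8})$ for every $\mathcal{A}$.
With \eref{eq:step1}, this shows that the true transcript law is within $O(m^{-6})$ of its law under $Q^{\mathrm b}$.
Step 2 completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}

Fix the random seed.
Since $J$ is affine in $(\tilde P,\tilde X)$, a linear query to $J$ is simulated by one linear query to $\tilde P$ and one to $\tilde X$.
By the Gram--Schmidt procedure, we may assume that the queries of each type are orthonormal.
The noise in $\tilde P$ and $\tilde X$ then adds independent standard Gaussian variables to the answers.

For a key $\kappa$, let $b_t^\kappa$ be column $\kappa$ of the $t$-th query to $\tilde P$.
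Define the $\kappa$-truncated algorithm by stopping before $\sum_t\|b_t^\kappa\|^2$ exceeds $m/q^2$.
Condition on $o_{\kappa'}$, $P_{i\kappa'}$, and $X_i\cdot o_{\kappa'}$ for all $i$ and all $\kappa'\ne\kappa$.
Their law does not depend on whether $\kappa$ is open.
The orthogonal complement of the other directions has dimension $m+1$, and $o_\kappa$ is $\mathcal{N}(0,I/(m+1))$ in this space.
After the known contributions are subtracted, column $\kappa$ of $P$ and the projected rows of $X$ form exactly the model of Proposition~\ref{prop:one}.
The first condition in \eref{eq:budget} is Bessel's inequality.
Opening $\kappa$ thus changes the law of the truncated transcript by $O(m^{-6})$.

It follows that opening $\kappa$ changes the law of the full transcript by at most $O(m^{-6})$ plus the probability of truncation under $\mathcal{D}_0$.
In every run, $\sum_\kappa\sum_t\|b_t^\kappa\|^2\le M$, so at most $m/q$ keys are truncated.
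Averaging over $\kappa$ bounds the distance between the transcripts under $\mathcal{D}_0$ and $\mathcal{D}_1$ by $1/q+O(m^{-6})=o(1)$.
\qed

\section{An algorithm attaining the logarithmic factor}
\label{sec:algorithm}

In this section, we prove Theorem~\ref{thm:upper}; the notation is independent of Sects.~\ref{sec:construction} and \ref{sec:queries}.
We sample from an approximate solution of the semidefinite relaxation without estimating $J$, and round the samples as in Refs.~\cite{NRT,CW}.
The multiplicative updates follow the spirit of Refs.~\cite{LN,AHK,LP}.
We may assume $J\ne0$.
Fixing two spins and randomizing the others shows that $\GS(J)\ge2\max|J_{ij}|$.

Let $\varepsilon=1/100$ and $p=2\lceil C\ln N\rceil$, where $C$ is a large absolute constant.
For a positive diagonal matrix $D=\mathrm{diag}(d_i)$, let $\hat J:=D^{-1/2}JD^{-1/2}$, and let $\hat J_+$ be its positive part.
We define
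\begin{align}
 b_i:=(\hat J_+^p)_{ii},\qquad w_i:=\frac{d_i}{\tr D},\qquad
 G(D):=\frac1p\sum_ib_i+\ln\tr D-\frac\varepsilon N\sum_i\ln w_i .
\end{align}
If $\lambda$ is the largest eigenvalue of $\hat J$, then $\GS(J)\le\lambda\tr D$.
Hence
\begin{align}
 G(D)\ge\ln\GS(J)+\lambda^p/p-\ln\lambda\ge\ln\GS(J).
 \label{eq:Glower}
\end{align}

A local field $(J\bm{\sigma})_i$ is obtained from two energies, by flipping spin $i$.
The largest modulus $h$ of the local fields of $O(\ln N)$ random configurations lies between $\max|J_{ij}|$ and $N\max|J_{ij}|$, except with probability $N^{-3}$.
We start from $D=2NhI$, for which $G\le\ln\GS(J)+4\ln N$.
The updates will decrease $G$, so \eref{eq:Glower} guarantees $\hat J\preceq(1+\varepsilon)I$ throughout.
They will also preserve $w_i\ge\varepsilon/(8N)$.

Under these two conditions, \aref{sec:appendixB} shows how to compute $\hat J_+^{p/2}g$ to accuracy $N^{-10}$ from $O(N\ln^3N)$ energies, for a standard Gaussian vector $g$.
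The coordinates of this vector have variances $b_i$.
With $O(\ln N)$ samples, we obtain estimates $\hat c_i$ of all $c_i:=b_i+\varepsilon/N$ with relative error $\varepsilon/4$, except with probability $N^{-3}$.

Put $a_i:=(1+\varepsilon)w_i$.
Let $s_i=1$ if $\hat c_i>(1+\varepsilon)a_i$, let $s_i=-1$ if $\hat c_i<(1-\varepsilon)a_i$, and let $s_i=0$ otherwise.
Let $S$ be the support of $s$.
Then
\begin{align}
 s_i(c_i-a_i)\ge\frac\varepsilon4(c_i+a_i)\quad(i\in S),\qquad |c_i-a_i|\le2\varepsilon a_i\quad(i\notin S).
 \label{eq:signs}
\end{align}
We stop if $\sum_{i\in S}(\hat c_i+a_i)\le\varepsilon/(2\sqrt N)$.
Otherwise, we replace $d_i$ by $d_i\exp(\eta s_i)$, where $\eta:=\varepsilon/(8p)$.
Any coordinate with $w_i<\varepsilon/(4N)$ has $s_i=1$, which preserves the lower bound on $w_i$.

The update replaces $\hat J$ by $E\hat JE\preceq E\hat J_+E$, where $E=\mathrm{diag}(\exp(-\eta s_i/2))$.
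The Lieb--Thirring inequality~\cite{LT} states that $\tr(E\hat J_+E)^p\le\tr(E^{2p}\hat J_+^p)$.
The change of $G$ is therefore at most
\begin{align*}
 \sum_i\left[\frac{b_i}{p}\left(e^{-p\eta s_i}-1\right)+a_i\left(e^{\eta s_i}-1\right)-\frac{\varepsilon\eta s_i}{N}\right]
 \le\sum_{i\in S}\left[-\eta s_i(c_i-a_i)+p\eta^2(c_i+a_i)\right]
 \le-\frac{\varepsilon\eta}{8}\sum_{i\in S}(c_i+a_i).
\end{align*}
By \eref{eq:Glower}, the algorithm stops within $O(\sqrt N\ln^2N)$ updates.
It has then used $O(N^{3/2}\ln^6N)$ queries.

At the stop, $\sum_{i\in S}(c_i+a_i)\le\varepsilon/\sqrt N$.
Since $c_i\ge\varepsilon/N$, this also gives $|S|\le\sqrt N$.
Let $x^0:=(\tr D)^{1/2}D^{-1/2}\hat J_+^{p/2}g$, and write $x^0=x+x'$, where $x'$ is the restriction to $S$.
Equation~\eqref{eq:signs} implies
\begin{align*}
 \E x_i^2\le2,\qquad\sum_ib_i\le1.1,\qquad\E\,x^{\T}Dx\ge(1-4\varepsilon)\tr D .
\end{align*}
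The matrix $B:=(1+\varepsilon)D-J$ is positive semidefinite.
Splitting the eigenvalues of $\hat J$ at $1-\varepsilon$, and using $|B_{ij}|\le(B_{ii}B_{jj})^{1/2}$, we obtain
\begin{align*}
 \E\,(x^0)^{\T}Bx^0&\le\left(2.2\varepsilon+2N(1-\varepsilon)^p\right)\tr D\le3\varepsilon\tr D,\\
 \E\,(x')^{\T}Bx'&\le(1+\varepsilon)|S|\sum_{i\in S}b_i\,\tr D\le(1+\varepsilon)\varepsilon\tr D .
\end{align*}
Thus $\E\,x^{\T}Bx\le9\varepsilon\tr D$, and $\E\,x^{\T}Jx\ge(1-13\varepsilon)\tr D\ge0.8\,\GS(J)$.

Finally, truncate each $x_i/(10\sqrt{\ln N})$ to $[-1,1]$, and draw independent spins with these means.
Truncation occurs with probability at most $2N^{-24}$.
Its effect and that of the numerical error are negligible, because $|J_{ij}|\le\GS(J)$.
As $J$ has vanishing diagonal, $\E\,\bm{\sigma}^{\T}J\bm{\sigma}\ge\GS(J)/(200\ln N)$.
Since $\bm{\sigma}^{\T}J\bm{\sigma}\le\GS(J)$, each trial reaches $\GS(J)/(400\ln N)$ with probability at least $1/(400\ln N)$.
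Taking the best of $O(\ln^2N)$ trials proves Theorem~\ref{thm:upper}.
\qed

\section{Conclusions and discussions}
\label{sec:conclusion}

We studied whether the ground state of an unknown Ising Hamiltonian can be approximated from far fewer energies than the Hamiltonian itself.
For every budget $N^\beta$ with fixed $3/2<\beta<2$, the best worst-case factor is of order $\ln N$.
Within this range, more observations, general linear measurements, and unlimited computation improve the guarantee of semidefinite rounding by at most an absolute constant.

The lower bound is asymptotic, and its constants are not optimized.
It concerns a designed ensemble and does not exclude the success of black-box methods on particular families of instances.
It shows that any constant-factor guarantee from $N^{2-\delta}$ energies must use some property of the couplings beyond the two-body form.

Our proof needs the sampling rate $\alpha=2M/N(N-1)$ of Ref.~\cite{Takahashi} to tend to zero.
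For fixed $\alpha$, a factor $O(1/\alpha)$ is attainable with unlimited computation.
One partitions the spins randomly into $O(1/\alpha)$ groups, learns and solves each group, and joins the solutions with random signs.
The optimal dependence on a fixed $\alpha$ remains open.
The same is true of the best factor for bipartite couplings, for which the semidefinite relaxation loses only a constant.

\appendix

\section{Detailed derivation of equation (\ref{eq:decode})}
\label{sec:appendixA}

In this appendix, $U$ and $Z$ are lines.
We write $|u|^2:=\E_U\|u_U\|^2$, and similarly for $u'$.
Let $\psi$ be a nontrivial additive character of $\F_q$.
For nonzero $h$ and $z$ spanning $U$ and $Z$, put
\begin{align*}
 F(h,z):=\sum_Au_U(A)\psi(z\cdot Ah),\qquad F'(h,z):=\sum_Bu'_Z(B)\psi(h\cdot Bz).
\end{align*}
Averaging over scalar multiples gives $\langle u,u'\rangle=(1-1/q)\,\E_{h,z}F\overline{F'}$.
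Parseval's identity gives $\E|F|^2\le|u|^2/(1-q^{-v})$, and likewise for $F'$.
Hence, for arbitrary families of vectors,
\begin{align}
 |\langle u,u'\rangle|\le|u||u'| .
 \label{eq:cs}
\end{align}
For registers, this implies $\Psi\le2|u||u'|\le2$.

Let $L_U$ and $L'_Z$ be the sets of the $\ell$ labels of largest modulus in $u_U$ and $u'_Z$.
Put $\beta:=\ell^{-3v}/2$.
Let $\mathcal{L}$ be the set of keys $\kappa$ with $\kappa|_U\in L_U$ for at least a fraction $\beta$ of the lines.
Two distinct keys agree on at most a fraction $1/q$ of the lines.
Counting incidences for $s$ keys of $\mathcal{L}$ thus gives $s\beta\le\ell+s^2/q$.
This fails for $s=\lceil2\ell/\beta\rceil$, so that $|\mathcal{L}|\le4\ell^{3v+1}$.

We decompose $u=u^{(1)}+u^{(2)}+u^{(3)}$ according to the labels.
The part $u^{(1)}$ carries the labels $\kappa|_U$ with $\kappa\in\mathcal{L}$, the part $u^{(2)}$ carries the other labels of $L_U$, and $u^{(3)}$ carries the rest.
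Let $u''$ be the restriction of $u'$ to the sets $L'_Z$.
Put $r_1^2:=\E_Ur(u_U)^2$ and $r_2^2:=\E_Zr(u'_Z)^2$.
Then $|u^{(3)}|\le r_1$ and $|u'-u''|=r_2$, and \eref{eq:cs} yields
\begin{align}
 \langle u,u'\rangle\le r_1|u'|+r_2|u|+\langle u^{(1)},u''\rangle+\langle u^{(2)},u''\rangle .
 \label{eq:split}
\end{align}
All entries of the registers are at most one in modulus.

We first treat $u^{(1)}$.
The restrictions of the keys in $\mathcal{L}$ are distinct, except on a fraction $\tO(1/q)$ of the lines.
The label $\kappa|_U$ is always compatible with $\kappa^{\T}|_Z$.
It is compatible with any other fixed label of $Z$ for at most a fraction $1/q$ of the $U$.
Therefore
\begin{align*}
 \langle u^{(1)},u''\rangle=\sum_{\kappa\in\mathcal{L}}c_\kappa\,\E_Zu''_Z(\kappa^{\T}|_Z)+\tO(1/q)\le4\ell^{-2}+\tO(1/q).
\end{align*}

Next, select for each $U$ at most one label $A_U$ in the support of $u^{(2)}$, and for each $Z$ at most one label $B_Z$.
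We claim that $\Pr(A_U\sim B_Z)<\ell^{-3}$.
Otherwise, Jensen's inequality shows that $A_U$ is compatible with all of $B_{Z_1},\dots,B_{Z_v}$ with probability at least $\ell^{-3v}$, where $Z_1,\dots,Z_v$ are independent lines.
These lines span $\F_q^v$ except with probability $v/q$.
For some spanning choice, the compatibility thus holds for at least a fraction $\beta$ of the $U$.
Define $\kappa$ by $\kappa^{\T}|_{Z_j}=B_{Z_j}$ for all $j$.
For each such $U$, compatibility with a spanning set forces $A_U=\kappa|_U$.
Then $\kappa\in\mathcal{L}$, which contradicts the definition of $u^{(2)}$.

The supports of $u^{(2)}$ and $u''$ are each covered by $\ell$ selections.
Hence $\langle u^{(2)},u''\rangle\le\ell^2(\ell^{-3}+1/q)$.
We insert these bounds into \eref{eq:split} and use $4r_1|u'|-|u'|^2\le4r_1^2$ and $4r_2|u|-|u|^2\le4r_2^2$.
This gives $\Psi\le4r_1^2+4r_2^2+5/\ell$, which is \eref{eq:decode}.

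\section{Computation of $\hat J_+^{p/2}g$ from energy values}
\label{sec:appendixB}

Put $r:=p/2$ and $A:=\hat J/(1+\varepsilon)\preceq I$.
For an eigenvalue $x$ of $A$, the corresponding eigenvalue of $(2I-A)^{-1}$ is $u=1/(2-x)\in(0,1]$.
Consider
\begin{align*}
 \pi(u):=\left(2-\frac1u\right)^r\sum_{j\ge60r}\binom{120r}{j}u^j(1-u)^{120r-j}.
\end{align*}
This is a polynomial in $u$ of degree at most $120r$, with coefficients $2^{O(r)}=N^{O(1)}$.
The Chernoff bound gives
\begin{align*}
 |\pi(u)-x_+^r|\le|x|^r\left(4u(1-u)\right)^{60r}\le2^{-r}.
\end{align*}
The last step is immediate for $|x|\le1/2$.
For $|x|>1/2$, it follows from $4u(1-u)\le24/25$, $4u(1-u)|x|\le4$, and $4(24/25)^{59}<1/2$.
For large $C$, the matrix $(1+\varepsilon)^r\pi((2I-A)^{-1})$ is thus within $N^{-20}$ of $\hat J_+^r$ in operator norm.
It suffices to solve $O(\ln N)$ linear systems with the matrix $2I-A$, each to accuracy $N^{-O(1)}$.

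This matrix is at least $I$ and has trace $2N$.
Exact minimization along a uniformly random coordinate multiplies the expected squared error, in the norm defined by $2I-A$, by at most $1-1/(2N)$~\cite{LL}.
Hence $O(N\ln N)$ steps make both the error and the failure probability smaller than any prescribed power of $1/N$.
The cost depends on the trace rather than on the condition number.
Needell, Swartworth, and Woodruff~\cite{NSW} exploit the same advantage of scalar queries.

Each step needs one local field $(Jy)_i$ of a real vector $y$.
Any $y\in[-1,1]^N$ is within $2^{-b}$ in the maximum norm of a sum $\sum_{l=1}^b2^{-l}\bm{\sigma}^{(l)}$ of configurations.
After scaling, $O(\ln N)$ energies therefore give the field to the required precision, since $|A_{ij}|\le1$ and $d_i/d_j=O(N)$.
An exact coordinate step does not increase the error norm, so these rounding errors accumulate at most additively.
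The total cost is $O(N\ln^3N)$ energies.

\end{document}
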